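\documentclass{article}
\usepackage{amssymb,amsmath}

\title{Quantiles of varying level and the determination of a natural exponential family}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $(P_t)_{t\in\mathbb R}$ be a natural exponential family. Piccioni, Ko\l odziejek and Letac showed that it is Gaussian if $t+b$ is, for every $t$, a quantile of $P_t$ of a fixed level $\alpha\in(0,1)$. We allow the level to be a function $\alpha(t)$, with no regularity, and prove that the family is still uniquely determined provided that $\alpha(t)$ and $1-\alpha(-t)$ are at least $t^{-\kappa}$ for large $t$, with $\kappa<9/2$. Uniqueness can fail for every $\kappa>9/2$. We also prove uniqueness for any continuous strictly increasing quantile curve $q(t)$ on an open parameter interval, under two conditions: the level stays away from $0$ at the right end and from $1$ at the left end, and $|t-t^*|\,|q(t)|$ does not tend to $0$ at a finite endpoint $t^*$. This contains both the Gaussian and the gamma characterizations. The endpoint condition cannot be omitted, even for medians.

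\vspace{2mm}\noindent
\textsc{Keywords:} Characterization of distributions, natural exponential families, quantiles, harmonic functions of Markov chains.

\vspace{2mm}\noindent
\textsc{MSC2020 classification:} 62E10, 60E05, 60J45.
\end{abstract}

\section{Introduction}

Let $\Theta=(t_-,t_+)$ be an open interval, and let $\mu$ be a non-zero positive measure on $\mathbb R$ such that $M(t)=\int e^{tx}\mu(dx)$ is finite on $\Theta$. Its natural exponential family is
$$
P_t(dx)=\frac{e^{tx}}{M(t)}\,\mu(dx),\qquad t\in\Theta .
$$
Given a continuous strictly increasing function $q:\Theta\to\mathbb R$ and an arbitrary function $\alpha:\Theta\to[0,1]$, we call such a $\mu$ a \emph{solution} when $q(t)$ is always an $\alpha(t)$-quantile of $P_t$:
\begin{equation}\label{Q}
P_t((-\infty,q(t)))\le\alpha(t)\le P_t((-\infty,q(t)]),\qquad t\in\Theta .
\end{equation}
Proportional measures have the same family, so when $\Theta=\mathbb R$ we may take $\mu=P_0$.

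The basic example is $\Theta=\mathbb R$, $q(t)=t+b$, with a constant level $\alpha\in(0,1)$. The law $N(b-\Phi^{-1}(\alpha),1)$ is a solution, $\Phi$ being the standard normal distribution function. Letac, Mattner and Piccioni (2018) proved that it is the only one when $\alpha=1/2$ and $b=0$. Theorem 1 of Piccioni, Ko\l odziejek and Letac (2020) extends this to all $\alpha$ and $b$. Barnes \textit{et al.} (2024) obtained the median case by Fourier analysis, in the language of Bayesian estimation, and Barnes and Dytso (2025) studied its stability.

In these works the level does not depend on $t$. Yet every family on $\Theta=\mathbb R$ satisfies \eqref{Q} with $q(t)=t+b$ for some level function, namely $\alpha(t)=P_t((-\infty,t+b])$. The Gaussian characterization says that this function identifies the family when it happens to be constant. Does it do so in general? Our first result shows that it does unless the level degenerates too fast, and it finds the critical power.

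\vspace{4mm}\noindent\textbf{Theorem 1}. Let $\Theta=\mathbb R$ and $q(t)=t+b$, and consider the condition
\begin{equation}\label{kappa}
\alpha(t)\ge t^{-\kappa}\quad\text{and}\quad 1-\alpha(-t)\ge t^{-\kappa}\qquad\text{for all large }t .
\end{equation}
\begin{itemize}
\item[1)] If \eqref{kappa} holds for some $\kappa<9/2$, at most one probability $P_0$ is a solution.
\item[2)] For every $\kappa>9/2$ there is a continuous function $\alpha$ satisfying \eqref{kappa} for which infinitely many probabilities, all with positive densities, are solutions.
\end{itemize}

A constant level gives back the Gaussian characterization. More generally, if $P_t((-\infty,t])=\Phi(ut+u_0)$ for all $t$, with $u\ge0$, then $P_0=N(-\sigma u_0,\sigma^2)$, where $\sigma\in(0,1]$ solves $\sigma^{-1}-\sigma=u$. Part 1) also identifies every compactly supported law, and every law whose density with respect to $N(0,1)$ lies between two positive constants, among all laws with an everywhere finite moment generating function. Atoms and singular parts are allowed. We do not settle the value $\kappa=9/2$.

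\medskip

We turn to other curves $q$. Theorem 2 of Piccioni \textit{et al.} (2020) deals with $\Theta=(-\infty,0)$, $q(t)$ a positive multiple of $1/|t|$, and a constant level. It shows that the only solutions on $[0,\infty)$ are the multiples of one measure $y^{p-1}dy$, which generates a gamma family. One might expect a constant level to give uniqueness on every curve. This is false.

\vspace{4mm}\noindent\textbf{Proposition 1}. Fix $\alpha\in(0,1)$, let $\mu(dy)=dy/(1+y)$ on $(0,\infty)$ and $\Theta=(-\infty,0)$, and let $q(t)$ be the $\alpha$-quantile of $P_t$. Then $|t|^{\alpha}q(t)$ stays between two positive constants as $t\uparrow0$, and \eqref{Q} has a solution which is not proportional to $\mu$.

\vspace{4mm}\noindent\textbf{Proof of Proposition 1}. Put $s=-t$ and $x=x(s)=q(-s)$, a smooth function of $s$. For $f$ bounded and continuous on $(0,\infty)$ define
$$
D_f(s)=\int(\alpha-1_{y\le x})e^{-sy}f(y)\mu(dy).
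$$
Let $Z(s)$ be the mass of the positive measure $(y-x)(\alpha-1_{y\le x})e^{-sy}\mu(dy)$, and let $\mathcal K(x,dy)$ be this measure divided by $Z(s)$. Kernels of this form appear in Piccioni \textit{et al.} (2020). Differentiating $D_1=0$ gives $-x'e^{-sx}/(1+x)=Z$, so that $x(s)$ is strictly decreasing. For general $f$ we then get
$$
D_f'+xD_f=Z\,\big(f(x)-\mathcal Kf(x)\big).
$$
It suffices to find a non-constant $f$ with $\mathcal Kf=f$ and $D_f(1)=0$. Indeed $D_f$ then vanishes identically, and $(1+\varepsilon f)\mu$ is a solution for small $\varepsilon$.

As $s\downarrow0$ we have $M(-s)=\log(1/s)+O(1)$, and $\int_0^ue^{-sy}\mu(dy)=\log(1+u)+O(1)$ uniformly in $u\le1/s$. Hence $\log x=\alpha\log(1/s)+O(1)$, which is the first assertion. Since $x(s)\to0$ as $s\to\infty$, $\mathcal K$ is a Markov kernel on $(0,\infty)$. For small $s$ the interval $[2/s,3/s]$ gives $Z\ge c/s$. So the density of $\mathcal K(x,\cdot)$ is at most $Cse^{-sy}$ for $y>x$, and at most $Csx/(1+y)$ for $y\le x$. Therefore $\int|\log(sy)|\mathcal K(x,dy)$ remains bounded.

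Let $W_n$ be the logarithm of the chain with kernel $\mathcal K$. We have shown that $W_{n+1}=W_n/\alpha+\xi_{n+1}$, where $|\xi_{n+1}|$ has bounded conditional mean as long as $W_n$ exceeds some $w_0>0$. If $\zeta$ is the first time at which $W_n\le w_0$, the sum $\sum_{j\le\zeta}\alpha^j|\xi_j|$ has bounded mean. When $W_0>2w_0$ and this sum is at most $\varepsilon W_0$, with $\varepsilon<1/2$, we have $\zeta=\infty$, and $\alpha^nW_n$ converges to a limit within $\varepsilon W_0$ of $W_0$. By Markov's inequality this happens with probability tending to $1$ as $W_0\to\infty$.

Take disjoint non-empty open sets $O_1,O_2,O_3\subset(0,\infty)$ with $\alpha O_j=O_j$. Let $f_j(x)$ be the probability, starting from $W_0=\log x$, that $\alpha^nW_n$ has a limit in $O_j$. Then $\mathcal Kf_j=f_j$, which also shows that $f_j$ is continuous. For $u\in O_i$ we have $f_j(\exp(u\alpha^{-n}))\to1_{i=j}$. So no non-trivial linear combination $f$ of $f_1$ and $f_2$ is constant, and one of them satisfies $D_f(1)=0$. $\square$

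\medskip

In this example $q$ grows too slowly at the finite endpoint of $\Theta$. The second result shows that the growth of the gamma quantiles is enough, again with a varying level.

\vspace{4mm}\noindent\textbf{Theorem 2}. Let $q:\Theta\to\mathbb R$ be continuous and strictly increasing. Suppose that
\begin{equation}\label{level}
\liminf_{t\uparrow t_+}\alpha(t)>0,\qquad\limsup_{t\downarrow t_-}\alpha(t)<1,
\end{equation}
and that at each finite endpoint $t^*$ of $\Theta$, if there is any,
\begin{equation}\label{end}
\limsup_{t\to t^*}|t-t^*|\,|q(t)|>0 .
\end{equation}
Then any two solutions of \eqref{Q} are proportional.

\vspace{4mm}
Both characterizations of Piccioni \textit{et al.} (2020) follow, and in the gamma case one need not assume that the measure lives on a half-line. By Proposition 1, the factor $|t-t^*|$ in \eqref{end} cannot be replaced by $|t-t^*|^\gamma$ for any $\gamma<1$. By part 2) of Theorem 1, condition \eqref{level} cannot be omitted.

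\medskip

Letac \textit{et al.} (2018) and Piccioni \textit{et al.} (2020) differentiate \eqref{Q}, reach a convolution equation for a density, and apply the theorem of Deny (1960). With a varying level there may be no density, and the differentiated equation in general loses both its convolution form and the positivity of its kernel. We integrate by parts instead.

Write $I=q(\Theta)=(x_-,x_+)$ and $\theta=q^{-1}$, and set
$$
K(x,z)=\exp\Big(-\int_x^z(\theta(u)-\theta(x))\,du\Big),\qquad x,z\in I .
$$
Let $R_x$ be the probability on $(x,x_+]$ with $R_x([z,x_+])=K(x,z)$ for $x<z<x_+$. Let $L_x$ be the probability on $[x_-,x)$ with $L_x([x_-,z))=K(x,z)$ for $x_-<z\le x$. Inside $I$, each has the density $|\theta(z)-\theta(x)|K(x,z)$ on its own side of $x$. An atom can occur only at a finite endpoint of $I$.

\vspace{4mm}\noindent\textbf{Proposition 2}. Suppose that $\mu$ is concentrated on $I$, and let $\psi'=\theta$. Let $F$ be a right-continuous function on $I$ with $dF=e^{\psi}d\mu$, extended to $x_\pm$ by its limits. Then $F$ is integrable for $R_x$ and $L_x$. For $x\in I$, the equality $P_{\theta(x)}((-\infty,x])=a$ is equivalent to
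\begin{equation}\label{mean}
F(x)=a\,R_xF+(1-a)\,L_xF .
\end{equation}

\vspace{2mm}\noindent\textbf{Proof of Proposition 2}. The measure $K(x,z)\,dF(z)$ is a positive multiple of $P_{\theta(x)}(dz)$. By Fubini's theorem, its masses on $\{z>x\}$ and on $\{z\le x\}$ are $R_xF-F(x)$ and $F(x)-L_xF$. $\square$

\medskip

Solutions thus become monotone harmonic functions of a Markov chain, and the level only governs the direction of the jumps. For $q(t)=t$ and $\alpha=1/2$ the jump density is $\frac12|y|e^{-y^2/2}$, the kernel found by Letac \textit{et al.} (2018). We use some standard tools: Doob's transform, Lyapunov functions, and the derivation of uniqueness from a boundary Harnack inequality. Kesten (1995) has a related uniqueness theorem for chains on the positive integers, under bounded jump and uniform irreducibility assumptions.

\section{Proofs}

We begin with a reduction common to part 1) of Theorem 1 and to Theorem 2. The letters $c,C$ denote positive constants which may change from line to line. Both sets of hypotheses are preserved by translations in $x$ and by the reflection $(t,x,\alpha)\mapsto(-t,-x,1-\alpha)$.

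Let $\mu_1,\mu_2$ be solutions. Then $\mu=\mu_1+\mu_2$ is also a solution, and $(P_t)$ will denote its family. The measure $\mu$ is concentrated on $I$. Indeed, if $x_+<\infty$ we are in the setting of Theorem 2, and $t_+=\infty$ by \eqref{end}. If $\mu([x_+,\infty))$ were positive, dominated convergence would give
$$
\alpha(t)\le\frac{1}{\mu([x_+,\infty))}\int_{x<x_+}e^{t(x-x_+)}\mu(dx)\longrightarrow0\qquad(t\to\infty),
$$
against \eqref{level}. The left end is symmetric.

If $\mu$ is carried by one point there is nothing to prove. Otherwise, after a translation, $\mu(\{0\})=0$ and $\mu$ charges both $(-\infty,-\eta)$ and $(\eta,\infty)$ for some $\eta>0$. Put $a(x)=P_{\theta(x)}((-\infty,x])$. Then $a\ge\alpha\circ\theta$, with equality off the atoms of $\mu$. Moreover $a$ is bounded away from $0$ on compact subsets of $[-\eta,x_+)$, and away from $1$ on compact subsets of $(x_-,\eta]$. Let $F_i$ be associated with $\mu_i$ as in Proposition 2, with $F_i(0)=0$, and let $F=F_1+F_2$.

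Let $S$ be the interval $I$ with $0$ and the atoms of $\mu$ removed, and let $(X_n)$ be the Markov chain on $S$ with kernel
$$
\Pi(x,\cdot)=a(x)R_x+(1-a(x))L_x .
$$
If the jumps charge an endpoint of $I$, then $F$ is finite there, and we add that endpoint to $S$ as an absorbing state. Write $S_+$ and $S_-$ for the positive and negative parts of $S$. By Proposition 2, $\Pi F_i=F_i$ on $S$.

The next observation controls overshoots. For $y\in I$ and $\delta\ge0$, let $R_{y,\delta}$ be the law on $(y,x_+]$ with tail $K(y,z)e^{-\delta(z-y)}$. It is stochastically smaller than $R_y=R_{y,0}$. For $x\le y<z$,
\begin{equation}\label{over}
K(x,z)=K(x,y)\,K(y,z)\,e^{-(\theta(y)-\theta(x))(z-y)} .
\end{equation}
Hence, given that the chain leaves an interval through its right endpoint $y$, the law of the landing point is a mixture of the $R_{y,\delta}$. The symmetric statement holds on the left. Taking $y=0$ gives $\Pi|F_i|\le|F_i|+C$, so $F_i(X_n)$ is a martingale.

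Let $T$ be the first time at which the sign of $X_n$ is opposite to that of $X_0$. For $g=c_0+c_1F_1+c_2F_2$, the overshoot bound shows that $\mathbb E_x[|g(X_T)|;T<\infty]$ is bounded in $x$. Using optional stopping, we define
$$
\tilde g(x)=g(x)-\mathbb E_x[g(X_T);T<\infty]=\lim_n\mathbb E_x[g(X_n);T>n].
$$
On $S_+$ the functions $\tilde1,\tilde F_1,\tilde F_2$ are non-negative, and they are harmonic for the chain killed at $T$. On $S_-$ the same is true of $\tilde1,-\tilde F_1,-\tilde F_2$.

\vspace{4mm}\noindent\textbf{Lemma 1}. Suppose that $\tilde1,\tilde F_1,\tilde F_2$ span a space of dimension at most one on $S_+$, and also on $S_-$. Then $\mu_1$ and $\mu_2$ are proportional.

\vspace{4mm}\noindent\textbf{Proof of Lemma 1}. It is enough to find $g=c_0+c_1F_1+c_2F_2$ which is a.e.\ constant and has $(c_1,c_2)\ne(0,0)$.

Suppose first that $\tilde1$ is not identically zero on $S$. The map $(c_0,c_1,c_2)\mapsto\tilde g$ has rank at most two, and a non-zero vector of its kernel has $(c_1,c_2)\neq(0,0)$. Either the corresponding $g$ vanishes and we are done, or we can choose its sign so that $\sup g>0$.

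Suppose next that $\tilde1=0$ on $S$. Choose $(c_1,c_2)\ne(0,0)$ with $\tilde g=0$ on $S_+$. On $S_-$ the function $\tilde g$ has constant sign, which we may take non-positive. Then choose $c_0$ so that $\sup g>0$.

In both cases $g(x)\le\mathbb E_x[g(X_T);T<\infty]$ on $S$, and so $m=\sup_Sg$ is positive and finite. Let $m'$ be the supremum of $g$ on $S\cap[-\eta,\eta]$. Given $T<\infty$, the probability that $|X_T|\le\eta$ is at least $c=1-\max K(0,\pm\eta)>0$. Thus $m\le\max(0,cm'+(1-c)m)$, which forces $m'=m$.

Take $x_n\in S\cap[-\eta,\eta]$ with $g(x_n)\to m$ and $x_n\to x$. Since $a$ and $1-a$ are bounded below on $[-\eta,\eta]$,
$$
m-g(x_n)=\Pi(m-g)(x_n)\ge c\int_I(m-g(z))\,|\theta(z)-\theta(x_n)|\,K(x_n,z)\,dz .
$$
Fatou's lemma gives $g=m$ a.e. $\square$

\medskip

By reflection, it remains to verify the hypothesis of Lemma 1 on $S_+$. For $0<y<x_+$, let $\sigma=\sigma_y$ be the exit time from $(0,y]$. At each step the probability of exit is at least $e^{-y(\theta(y)-\theta(0))}$, so $\sigma<\infty$ a.s. Both $g$ and $\tilde g$ are bounded on $S\cap(0,y]$. Optional stopping therefore gives
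\begin{equation}\label{exit}
\tilde g(x)=\mathbb E_x[\tilde g(X_\sigma);X_\sigma>y],\qquad x\in S\cap(0,y],
\end{equation}
and also
$$
\mathbb E_x[g(X_\sigma);X_\sigma>y]=g(x)-\mathbb E_x[g(X_T);T=\sigma]\longrightarrow\tilde g(x)\qquad(y\uparrow x_+).
$$
If $F(x_+)<\infty$, the last relation yields $\tilde g=g(x_+)\tilde1$ on $S_+$, as required.

We may thus assume that $F(x_+)=\infty$, and then $S_+\subset I$. Put $V=\tilde1+\tilde F_1+\tilde F_2$. On $S_+$ we have
\begin{equation}\label{V}
F\le V\le F+C,\qquad V(x)\ge a(x)R_xF>0 .
\end{equation}
Both uniqueness statements are now reduced to the following one:
\begin{equation}\label{goal}
w/V\text{ is constant on }S_+\text{ for each }w\in\{\tilde1,\tilde F_1,\tilde F_2\}.
\end{equation}

\vspace{4mm}\noindent\textbf{Proof of Theorem 1, part 1)}.

Here $I=\mathbb R$, and $R_x$ has the density $k(z-x)$, where $k(r)=re^{-r^2/2}1_{r>0}$. Necessarily $\kappa\geq0$, and $a(x)\ge c(1+x)^{-\kappa}$ for $x>0$. We suppose that \eqref{goal} fails and deduce that $\kappa\ge9/2$.

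\medskip\noindent\emph{Two classes of paths.} Some affine function $v$ of $w/V$ has infimum $0$ and supremum $1$. It is harmonic for the Doob transform $\Pi(x,dz)V(z)/V(x)$, a Markov kernel on $S_+$. Define
$$
A_1=\{v>\tfrac34\},\quad A_2=\{v<\tfrac14\},\quad B_1=\{v\ge\tfrac12\},\quad B_2=\{v<\tfrac12\},
$$
and write $j'=3-j$ for $j=1,2$. Let $\hat{\mathbb P}$ be the law of the transformed chain started, with equal probabilities, from one point of $A_1$ and one point of $A_2$.

The limit of the bounded martingale $v(X_n)$ exceeds $3/4$ with positive probability, and is below $1/4$ with positive probability. By \eqref{exit} applied to $V$, the first passage time $\tau_y$ above $y$ is $\hat{\mathbb P}$-a.s.\ finite. It tends to infinity with $y$. Hence
\begin{equation}\label{pass}
\hat{\mathbb P}(X_{\tau_y-1}\in A_j)\ge c\qquad\text{for large }y,\quad j=1,2.
\end{equation}

Put $G(dx)=a(x)V(x)^{-1}\sum_n\hat{\mathbb P}(X_n\in dx)$. The expected number of jumps to the right from $dx$ to $dz$ is
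$$
\Gamma(dx,dz)=G(dx)\,k(z-x)V(z)\,dz .
$$
Passages from $A_j$ to $B_{j'}$ by one jump to the right, or by two consecutive ones, are counted in the same way by
$$
\Delta(dx,dz)=\sum_j1_{A_j}(x)1_{B_{j'}}(z)\,G(dx)\big(k(z-x)+k_2(x,z)\big)V(z)\,dz,
$$
where $k_2(x,z)=\int k(u-x)a(u)k(z-u)\,du$. Each such passage changes $v$ by at least $1/4$. Orthogonality of martingale increments gives $\sum_n\hat{\mathbb E}(v(X_{n+h})-v(X_n))^2\le h$ for $h=1,2$. So the total mass of $\Delta$ is at most $48$.

For non-negative integers $p$ and $r$ define
$$
G_j(p)=G(A_j\cap[p,p+1)),\qquad V_j(r)=\int_{B_j\cap[r,r+1)}V(z)\,dz,
$$
and let $\Delta_p=\Delta([p,p+1)\times\mathbb R)$. Suppose that $D=r-p\ge4$, $x\in[p,p+1)$ and $z\in[r,r+1)$. Then $k(z-x)\ge e^{-(D+1)^2/2}$. The points $u$ within $1/2$ of $(x+z)/2$ give $k_2(x,z)\ge cr^{-\kappa}e^{-(D/2+1)^2}$. Therefore
\begin{equation}\label{cross}
G_j(p)V_{j'}(r)\le\Delta_p\,e^{CD}\min\big(e^{D^2/2},\,r^\kappa e^{D^2/4}\big).
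\end{equation}

\medskip\noindent\emph{Arcs.} We claim that there is a constant $C_0$ with the following property. For every large integer $y$ and each $j$, there are integers $0\le p\le y\le r$ such that
\begin{equation}\label{arc}
d=r-p\ge9,\qquad G_j(p)V_j(r)\ge e^{d^2/2-C_0d}.
\end{equation}
A pair $(p,r)$ satisfying \eqref{arc} will be called a $j$-\emph{arc} of length $d$. It \emph{covers} the integers of $[p,r]$.

By \eqref{pass}, $\Gamma(x\in A_j,\ x\le y<z)\ge c$. For large $x$, \eqref{V} and the monotonicity of $F$ give
$$
\int_x^{x+10}k(z-x)V(z)\,dz\le2F(x+10)\le C\int_{x+10}^{x+11}k(z-x)V(z)\,dz .
$$
So the lower bound persists, with a smaller $c$, if we also require $z-x\ge10$. We may further require $z\in B_j$, because $\Delta(x\le y<z)\to0$ as $y\to\infty$ by dominated convergence. Consequently
$$
\sum_{p\le y\le r,\ d\ge9}G_j(p)V_j(r)\,(d+1)e^{-(d-1)^2/2}\ge c .
$$
At most $d+1$ terms have a given $d$. Hence some term is at least $c'2^{-d}$, with $c'>0$ independent of $y$. This proves the claim.

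Let $(p,r)$ be a $j$-arc of length $d$, with $r$ large. Choose a $j'$-arc $(p',r')$ covering $\lfloor(p+r)/2\rfloor$. We call it the \emph{successor} of $(p,r)$ and denote its length by $d'$. Let $D_1\ge D_2$ be the numbers $r'-p$ and $r-p'$, in decreasing order. Then
\begin{equation}\label{geom}
D_1+D_2=d+d',\qquad D_2\ge(d-1)/2\ge4 .
\end{equation}
Multiplying the two inequalities \eqref{arc} and regrouping the factors gives
\begin{equation}\label{swap}
e^{(d^2+d'^2)/2-C_0(d+d')}\le\big[G_j(p)V_{j'}(r')\big]\,\big[G_{j'}(p')V_j(r)\big].
\end{equation}

Bound both brackets by the second term of the minimum in \eqref{cross}. From \eqref{geom} we have $D_1^2+D_2^2\le\frac32(d^2+d'^2)+C(d+d')$, and also $\log r'\le\log r+d'$. It follows that
$$
(d^2+d'^2)/8\le2\kappa\log r+C(d+d').
$$
Thus every arc with $r$ large has $d\le C\sqrt{\log r}$. In particular, an arc covering a large $y$ has $r\le2y$, and its length is $O(\sqrt{\log y})$.

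\medskip\noindent\emph{The exponent.} Let $N$ be large. Since $\sum_p\Delta_p\le48$, there is an interval $U\subset[N,2N]$ of length $\log^2N$ on which $\Delta_p\le CN^{-1}\log^2N$. Start from an arc covering an integer nearest to the centre of $U$, and take successors repeatedly. The lengths are integers of size $O(\sqrt{\log N})$, so they can increase strictly for only $O(\sqrt{\log N})$ consecutive steps. During these steps and the next one the arcs move by $O(\log N)$, and so they remain in $U$.

We obtain an arc and its successor, both in $U$, with $d'\le d$. By \eqref{geom},
\begin{equation}\label{short}
D_1-D_2\le2d-2D_2\le2D_2+2 .
\end{equation}
Note that $(d^2+d'^2)/2\ge(D_1+D_2)^2/4$. Bounding both brackets of \eqref{swap} by the first term of the minimum in \eqref{cross}, we find
\begin{equation}\label{first}
(D_1-D_2)^2/4\ge(2-o(1))\log N .
\end{equation}
Using instead the second term for $D_1$ and the first for $D_2$, we find
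\begin{equation}\label{second}
\frac{(D_1-D_2)D_2}{2}+\frac{D_2^2}{4}\le(\kappa-2+o(1))\log N .
\end{equation}
By \eqref{first} and \eqref{short}, $D_1-D_2\ge(2\sqrt2-o(1))\sqrt{\log N}$ and $D_2\ge(\sqrt2-o(1))\sqrt{\log N}$. The left side of \eqref{second} is thus at least $(\frac52-o(1))\log N$. Letting $N\to\infty$ gives $\kappa\ge9/2$. So \eqref{goal} holds when $\kappa<9/2$. $\square$

\vspace{4mm}\noindent\textbf{Proof of Theorem 1, part 2)}.

By translation we may take $b=0$. We build a lattice whose spacing near $x$ is slightly larger than $\sqrt{2\log x}$. The transformed chain will advance on it by two sites at a time, and so will remember the parity of its starting site.

\medskip\noindent\emph{The measure.} Fix $\beta>1$ with $9\beta/2<\kappa$. Set
$$
z_0=e^2,\qquad\ell_i=\sqrt{2\beta\log z_i},\qquad z_{i+1}=z_i+\ell_i ,
$$
so that $\ell_i\ge2$ and $z_i=i^{1+o(1)}$. Let $\rho(x)$ be the distance from $x$ to $\{z_i\}$, and let $\iota(x)$ be the least index attaining it. Put $\ell(x)=\ell_i$ on $[z_i,z_{i+1})$, and $\ell(x)=\ell_0$ for $x<z_0$. Define $\phi(x)=\ell_0(x-z_0)$ for $x\le z_0$, and
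$$
\phi(x)=\phi(z_i)+2\ell_i(x-z_i)-\ell_i\rho(x)+\rho(x)^2/2,\qquad z_i\le x\le z_{i+1}.
$$
This function is continuous, and $\ell(x)\le\phi'(x)\le3\ell(x)$ a.e.

Now take $F=e^\phi$ and $\mu(dx)=e^{-x^2/2}dF(x)$, whose Laplace transform is finite everywhere. Let $\alpha(x)=P_x((-\infty,x])$ and $\Pi(x,\cdot)=\alpha(x)R_x+(1-\alpha(x))L_x$. Since $\phi'\ge2$, we have $L_xF\le F(x)/4$ and $R_xF\ge2F(x)$. By Proposition 2,
\begin{equation}\label{alpha}
\alpha(x)=\frac{F(x)-L_xF}{R_xF-L_xF},\qquad\frac34\,\frac{F(x)}{R_xF}\le\alpha(x)\le\frac{F(x)}{R_xF}\le\frac12 .
\end{equation}
So $\alpha$ is continuous and satisfies the second half of \eqref{kappa}.

Let $x\to\infty$, and write $\ell=\ell(x)$, $\rho=\rho(x)$ and $i=\iota(x)$. Then $e^{\ell^2/2}=i^{\beta+o(1)}$ and $e^{O(\ell)}=i^{o(1)}$. For $r\ge10\ell$ we have $\ell(x+r)\le r/9$, and hence $\phi(x+r)-\phi(x)\le r^2/3$. Therefore
\begin{equation}\label{tail}
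\int_{10\ell}^\infty(1+r^2)e^{-r^2/2}F(x+r)\,dr\le e^{-\ell^2}F(x).
\end{equation}
Within distance $10\ell$ of $x$ all the spacings are $\ell+O(1/x)$. For $x<z\le x+10\ell$, put $\bar\rho=\rho(z)$ and $\delta=z-x-2\ell$. Substitution gives
$$
\phi(z)-\phi(x)-\tfrac12(z-x)^2=2\ell^2+\ell\rho-\rho^2-J+o(1),
$$
where $J=\frac12(\delta^2-\rho^2-\bar\rho^2)+\ell\bar\rho$.

We always have $|\delta|\ge|\rho-\bar\rho|-O(1/x)$. If $\iota(z)\ne i+2$, we also have $|\delta|\ge\ell-\rho-\bar\rho-O(1/x)$. Since $\rho,\bar\rho\le\ell/2+O(1/x)$, these inequalities yield
\begin{equation}\label{J}
J\ge\bar\rho(\ell-\rho)-o(1),\qquad\text{and}\quad J\ge\tfrac12\ell^2-\ell\rho-o(1)\ \text{ if }\iota(z)\ne i+2 .
\end{equation}
Moreover $J=O(\ell)$ when $|z-z_{i+2}|\le1$. Together with \eqref{tail}, this shows that
\begin{equation}\label{RF}
R_xF/F(x)=\exp\big(2\ell^2+\ell\rho-\rho^2+O(\ell)\big).
\end{equation}
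As $\ell\rho-\rho^2\le\ell^2/4$, we get $\alpha(x)\ge x^{-9\beta/2-o(1)}$. So \eqref{kappa} holds.

\medskip\noindent\emph{Conservation of parity.} Consider the chain with kernel $\Pi(x,dz)F(z)/F(x)$. By \eqref{alpha} and \eqref{RF}, its transition density on $(x,x+10\ell]$ is at most $e^{-J+O(\ell)}$. At $x-r$, with $0<r\le10\ell$, the density is at most $k(r)e^{-\ell r+o(1)}$. Jumps longer than $10\ell$ have probability at most $2e^{-\ell^2}$, and jumps to the left have probability at most $1/4$.

Call a jump \emph{regular} if it goes right and increases $\iota$ by $2$, or goes left and leaves $\iota$ unchanged. Let $\Pi_0$ be the kernel restricted to regular jumps, let $\epsilon(x)$ be the probability of an irregular jump, and put $H(x)=e^{\ell(x)\rho(x)}$. An irregular jump to the left has length at least $\ell/2-\rho-O(1/x)$. With the second bound in \eqref{J}, this gives
$$
\epsilon(x)\le e^{-\ell^2/2+O(\ell)}H(x)=i^{-\beta+o(1)}H(x).
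$$
By the first bound in \eqref{J}, $e^{-J}H(z)\le e^{\rho\bar\rho+o(1)}\le2H(x)^{1/2}$. Near $x$, the slope of $\log(FH)$ is at least $\frac32\ell-o(1)\ge\ell$. Treating jumps to the right and to the left separately, we obtain
$$
\Pi_0H(x)\le e^{O(\ell)}H(x)^{1/2}+H(x)\int_0^\infty re^{-\ell r}dr\le\tfrac12H(x)+i^{o(1)} .
$$

Choose $1<\beta_1<\beta_2<\beta$ and set
$$
\Psi(x)=\iota(x)^{-\beta_2}H(x)+\sum_{n\ge\iota(x)}n^{-\beta_1}.
$$
Regular jumps never decrease $\iota$. With probability at least $3/4$, the jump either is irregular or increases $\iota$. Hence, when $\iota(x)$ is large enough,
$$
\epsilon(x)+\Pi_0\Psi(x)\le\Psi(x)+i^{-\beta_2+o(1)}-\tfrac34i^{-\beta_1}\le\Psi(x).
$$
By iteration, the probability $\sum_{n\ge0}\Pi_0^n\epsilon(x)$ of ever making an irregular jump is at most $\Psi(x)$. Note that $\Psi(z_i)\to0$.

Let $v(x)$ be the probability, starting from $x\in\mathbb R$, that $\iota(X_n)$ is even for all large $n$. Then $v(z_{2i})\to1$ and $v(z_{2i+1})\to0$. The function $h=vF$ satisfies $\Pi h=h$ and $0\le h\le F$, and it is not an affine function of $F$.

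\medskip\noindent\emph{The other solutions.} If $g$ is Borel and $0\le g\le F$, then $L_xg$ and $R_xg$ are locally Lipschitz in $x$. Their derivatives satisfy $|\partial_xL_xg|\le CF(x)$ and
$$
|\partial_xR_xg|\le\int_0^\infty(1+r^2)e^{-r^2/2}F(x+r)\,dr\le C\ell(x)R_xF .
$$
For large $x$, the last inequality follows by splitting the integral at $1$ and $10\ell$, and using $F(x+1)\le CR_xF$ and \eqref{tail}. On a half-line $x\le x_1$ it follows from $F(x+r)\le F(x)e^{3r\ell(x_1+r)}$.

Differentiating \eqref{alpha} now gives $|\alpha'(x)|\le C\ell(x)F(x)/R_xF$ a.e. From $h(x)=\alpha(x)R_xh+(1-\alpha(x))L_xh$ we conclude that $h$ is locally Lipschitz, with
$$
|h'(x)|\le C\ell(x)F(x)\le CF'(x)\qquad\text{a.e.}
$$
For small $|\varepsilon|$, the measures $e^{-x^2/2}d(F+\varepsilon h)(x)$ therefore lie between $\mu/2$ and $2\mu$. They are solutions by Proposition 2. No two of them are proportional, since $dh$ is not a multiple of $dF$. Normalizing them completes the proof. $\square$

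\vspace{4mm}\noindent\textbf{Proof of Theorem 2}.

We return to the notation of the reduction and prove \eqref{goal}. By \eqref{level}, $a\ge a_0>0$ on $[0,x_+)$.

First we select suitable points near $x_+$. Fix $\varepsilon>0$; if $t_+<\infty$, take $4\varepsilon$ smaller than the upper limit \eqref{end} at $t_+$. Define $y_0=0$ and $y_{i+1}=y_i+d_i$, where $d_i>0$ is given by
$$
d_i\,\big(\theta(y_{i+1})-\theta(y_i)\big)=\varepsilon .
$$
This is possible because $x_+$ or $t_+$ is infinite. By continuity of $\theta$, $y_i\uparrow x_+$.

Call $i$ \emph{good} if $d_{i+1}\le2d_i$. There are infinitely many good indices. Otherwise, for all $i$ from some $i_0$ on,
$$
t_+-\theta(y_i)=\sum_{n\ge i}\frac{\varepsilon}{d_n}\le\frac{2\varepsilon}{d_i},\qquad y_{i+1}\le y_{i_0}+2d_i,
$$
and $d_i\to\infty$. Then $t_+$ would be finite and $\limsup_{t\uparrow t_+}(t_+-t)q(t)\le4\varepsilon$, against the choice of $\varepsilon$.

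Fix a good $i$. For this paragraph only, use the coordinates $(x-y_i)/d_i$ and $d_i(\theta-\theta(y_i))$, which leave $K$ unchanged. In these coordinates $\theta(0)=0$, $\theta(1)=\varepsilon$, and $\theta(z)\ge3\varepsilon/2$ at all points $z\ge3$ of $I$. Hence $K(1,z)\le e^{-\varepsilon(z-3)/2}$ at those points, and the measure
$$
\lambda_i(dz)=e^{-2\varepsilon z}R_1(dz)
$$
has mass at least $e^{-6\varepsilon}/5$. Comparing densities with the help of \eqref{over}, we see that
$$
R_{u,\delta}(dz)\ge e^{-(\varepsilon+\delta)z}R_1(dz),\qquad0\le u\le1,\quad\delta\ge0 .
$$
Let $f=\tilde g$ be non-negative on $S_+$. If $\delta\le\varepsilon$, then $R_{0,\delta}f\ge\lambda_if$. If $\delta>\varepsilon$, then $R_{0,\delta}$ gives mass at least $1-e^{-\varepsilon}$ to $(0,1)$, where $f(u)\ge a_0R_uf\ge a_0\lambda_if$ a.e.

In the original coordinates, we have proved that
\begin{equation}\label{low}
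R_{y_i,\delta}f\ge c\,\lambda_if\qquad\text{for all }\delta\ge0,
\end{equation}
with $c$ independent of $i$, $\delta$ and $f$.

For a bound in the other direction, apply \eqref{mean} to $F$ at $y_i$. Since $L_{y_i}F\ge-L_0|F|$, this gives $R_{y_i}F\le(F(y_i)+C)/a_0$. The measure $\lambda_i$ is carried by $(y_i,x_+)$, and its mass is bounded below. So for large good $i$, \eqref{V} gives
\begin{equation}\label{up}
R_{y_i,\delta}V\le R_{y_i}F+C\le C'F(y_i)\le C''\lambda_iV .
\end{equation}
The exit measure in \eqref{exit}, with $y=y_i$, is a mixture of the $R_{y_i,\delta}$. Thus \eqref{low} and \eqref{up} yield the Harnack inequality
$$
\frac{f(x)}{V(x)}\ge c\,\frac{\lambda_if}{\lambda_iV},\qquad x\in S\cap(0,y_i].
$$

Finally let $w$ be as in \eqref{goal}, and let $m_-$ and $m_+$ be the infimum and the supremum of $w/V$ on $S_+$. Given $x,x'\in S_+$, choose a large good $i$ with $y_i>\max(x,x')$. Apply the Harnack inequality to $w-m_-V$ at $x$ and to $m_+V-w$ at $x'$, and add:
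$$
\Big(\frac{w(x)}{V(x)}-m_-\Big)+\Big(m_+-\frac{w(x')}{V(x')}\Big)\ge c\,(m_+-m_-).
$$
The left side can be made arbitrarily small, so $m_+=m_-$. This proves \eqref{goal}, and Lemma 1 gives the theorem. $\square$

\section{References}

\noindent\textsc{Barnes, L.P., Dytso, A.} (2025), Functional uniqueness and stability of Gaussian priors in optimal $L^1$ estimation, arXiv:2511.16864.

\vspace{4mm}\noindent\textsc{Barnes, L.P., Dytso, A., Liu, J., Poor, H.V.} (2024), $L^1$ estimation: on the optimality of linear estimators, \textit{IEEE Trans. Inform. Theory} \textbf{70}, pp. 8026--8039.

\vspace{4mm}\noindent\textsc{Deny, J.} (1960), Sur l'\'equation de convolution $\mu=\mu\ast\sigma$, \textit{S\'eminaire Brelot-Choquet-Deny (Th\'eorie du Potentiel)} \textbf{4}, 1959--60, Expos\'e 5.

\vspace{4mm}\noindent\textsc{Kesten, H.} (1995), A ratio limit theorem for (sub) Markov chains on $\{1,2,\ldots\}$ with bounded jumps, \textit{Adv. Appl. Probab.} \textbf{27}, pp. 652--691.

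\vspace{4mm}\noindent\textsc{Letac, G., Mattner, L., Piccioni, M.} (2018), The median of an exponential family and the normal law, \textit{Statist. Probab. Lett.} \textbf{133}, pp. 38--41.

\vspace{4mm}\noindent\textsc{Piccioni, M., Ko\l odziejek, B., Letac, G.} (2020), Location and scale behaviour of the quantiles of a natural exponential family, \textit{ESAIM Probab. Stat.} \textbf{24}, pp. 244--251; arXiv:1810.11917.

\end{document}
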